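# Query Lower Bounds for Hierarchical Quasi-Clustering of Asymmetric Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how much of an asymmetric network must be read in order to fit a quasi-dendrogram to it, where fit is measured by the number of dissimilarities that are not reproduced. For dendrograms on $n$ nodes, the optimal fit can be estimated within $\varepsilon n^2$ from a number of dissimilarities independent of $n$. For quasi-dendrograms we prove that, for every $\eta>0$ and a constant $\varepsilon=\varepsilon(\eta)>0$, the same task requires $n^{2-\eta}$ adaptive queries. Consequently, any quasi-clustering method with nearly optimal fit must, in the worst case, read that many dissimilarities to evaluate a single entry of its output. We also show that testing for a perfect fit takes $\Theta((n/\varepsilon)^{1/3})$ nodes, and that directed single linkage on a random subnetwork attains this bound. All lower bounds are unconditional.

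## 1. Introduction

A hierarchical quasi-clustering method summarizes an asymmetric network by a quasi-dendrogram, i.e. a nested family of partitions whose blocks are partially ordered by influence. Carlsson, Mémoli, Ribeiro and Segarra (2014) introduced these structures, identified them with quasi-ultrametrics, and proved that directed single linkage (DSL) is the only method satisfying two natural axioms. They suggested two improvements. One is to relax the axioms and obtain density aware methods that resist chaining. The other is to compute asymmetric outputs as cheaply as symmetric ones.

We show that, when cost is the number of dissimilarities read, these two goals conflict. A method that resists chaining should not let a few dissimilarities overrule many others. We therefore judge an output by its number of disagreements with the input, as Cohen-Addad et al. (2022) do for ultrametrics (Section 2). For dendrograms, a sample of constant size reveals the best possible fit (Section 3.1). For quasi-dendrograms, no exponent smaller than the trivial exponent 2 works at every constant accuracy (Section 3.2). We also determine the size of the subnetworks needed to recognize a perfect fit (Section 3.3). Finally, we deduce a lower bound for all accurate methods, whatever axioms they satisfy (Section 4).

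The closest earlier work is on property testing. Ultrametrics can be tested with a sample of constant size (Parnas & Ron, 2003; Bao et al., 2025), and $O(1/\varepsilon)$ nodes suffice (arXiv:2612.35889). Constant samples also suffice for quasi-ultrametrics with a bounded number of values, by the theorem of Austin & Tao (2010) on hereditary properties. Thus neither hierarchy nor asymmetry alone makes testing hard. For the ordinary triangle inequality, Bao et al. (2025) give a tester with $O_\varepsilon(n^{2/3})$ queries, and a matching lower bound for a restricted class of testers when $\varepsilon$ tends slowly to zero; see also Tan & Teske (2026) and arXiv:2612.20704. We know of no earlier bound growing with $n$ for quasi-ultrametrics at constant $\varepsilon$.

Several tools in our proof are classical. Isolating triangles by convexity goes back to Behrend (1946) and Ruzsa & Szemerédi (1978). Locally independent parity equations were used for query lower bounds in sparse graphs by Bogdanov et al. (2002). We build ours from expander codes (Sipser & Spielman, 1996) and encode them in a graph as in Feige et al. (1996). The new step is to realize such a sparse expanding system as the violated inequalities of a *dense* network, at a constant loss in density.

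Proofs are collected in the supplementary material.

## 2. Preliminaries

A network $N=(X,A)$ consists of a set of $n$ nodes and a function $A:X\times X\to\mathbb R_+$ that vanishes exactly on the diagonal. Ordered pairs of distinct nodes are called *entries*. We write $[k]=\{1,\dots,k\}$.

A *violation* is a triple $(x,y,z)$ of distinct nodes such that
$$A(x,z)>\max\big(A(x,y),A(y,z)\big).$$
Its *long side* is $(x,z)$, and its *short sides* are $(x,y)$ and $(y,z)$. A network without violations is a *quasi-ultrametric*, and an *ultrametric* if it is also symmetric. These are equivalent to quasi-dendrograms and dendrograms, respectively (Carlsson et al., 2014, Theorem 1).

The cost of a chain $[x_0,\dots,x_l]$ is $\max_i A(x_i,x_{i+1})$. DSL outputs the quasi-ultrametric whose value at $(x,x')$ is the least cost of a chain from $x$ to $x'$. It returns its input exactly when the input has no violation.

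**Definition 1.** The *defect* $\operatorname{def}(N)$ is the least number of entries on which $A$ differs from a quasi-ultrametric. The *symmetric defect* $\operatorname{sdef}(N)$ is the least number of entries on which it differs from an ultrametric.

The defect makes chaining visible. Take two groups of $n/2$ nodes, with dissimilarity 1 within groups and 2 across them, and lower one cross entry to 1. The defect is 1, whereas DSL alters $n^2/4-1$ entries.

A *query* reads one entry. Unless stated otherwise, algorithms are randomized and adaptive, have unlimited computation time, and must succeed with probability at least $2/3$ on every input.

## 3. Fitting quasi-dendrograms

### 3.1. Dendrograms

Symmetric outputs are cheap to assess, even for asymmetric inputs.

**Proposition 1.** *For every $\varepsilon>0$, one can estimate $\operatorname{sdef}(N)$ within $\varepsilon n^2$ with a number of queries that depends only on $\varepsilon$.*

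### 3.2. Quasi-dendrograms

Our main result is that asymmetric outputs lie at nearly the opposite extreme.

**Theorem 1.** *For every $\eta>0$ there is $\varepsilon>0$ such that, for all sufficiently large $n$, every algorithm that estimates $\operatorname{def}(N)$ within $\varepsilon n^2$ makes at least $n^{2-\eta}$ queries on some network with $n$ nodes.*

To see how hierarchy and asymmetry interact, take three layers of integers, with dissimilarity $y-x$ from a node $x$ to a node $y>x$ of the next layer. The only chain of cost at most $\delta$ from $x$ to $x+2\delta$ passes through $x+\delta$. Using many resolutions $\delta$, we can therefore pack $\Omega(n^2)$ violations that do not interfere with each other.

Such isolated violations can still be counted by sampling. To prevent this, we add quadratic terms to the dissimilarities, so that cheapest chains follow prescribed affine maps. These maps generate an expander, along which we connect the violations.

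**Remark 1 (Approximate agreement).** Theorem 1 does not depend on asking for exact agreement. Fix $\lambda\ge1$ and count only entries that are distorted by a factor larger than $\lambda$. Our hard networks have half-integer values. After the change of scale $a\mapsto(2\lambda^2)^{2a}$ for $a>0$, every violation forces one such entry. By Lemma 1 below, the new optimum equals the original defect.

### 3.3. Recognition from subnetworks

An *$\varepsilon$-tester* distinguishes $\operatorname{def}(N)=0$ from $\operatorname{def}(N)\ge\varepsilon n^2$. It *inspects* a node if it queries an entry containing that node.

**Theorem 2.** *There is $\varepsilon_0>0$ such that the following holds for large $n$ and $n^{-1/2}\le\varepsilon\le\varepsilon_0$.*

*(i) Every $\varepsilon$-tester inspects $\Omega((n/\varepsilon)^{1/3})$ nodes, and every non-adaptive one makes $\Omega((n/\varepsilon)^{2/3})$ queries.*

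*(ii) Both bounds are attained by checking whether DSL leaves a random subnetwork of $O((n/\varepsilon)^{1/3})$ nodes unchanged.*

Thus a network may be at distance $\Omega(n^2)$ from every quasi-dendrogram while almost all of its subnetworks with $o(n^{1/3})$ nodes are exact quasi-dendrograms. Theorems 1 and 2 also separate testing, which takes $O(n^{2/3})$ queries for constant $\varepsilon$, from estimation.

## 4. Applications

Consider a quasi-clustering method that may use a random seed. Call it *$\varepsilon$-accurate* if on every network, with probability at least $5/6$, its output disagrees with the input on at most $\operatorname{def}(N)+\varepsilon n^2$ entries. Call it *$q$-local* if, given the seed, each entry of its output can be computed with $q$ queries. For example, a method that determines the influence between two nodes from their own dissimilarities and those involving $s$ sampled landmarks is $O(s^2)$-local.

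**Corollary 1.** *For every $\eta>0$ there is $\varepsilon>0$ such that every $\varepsilon$-accurate $q$-local method has $q\ge n^{2-\eta}$ for all large $n$.*

Under DSL, the resolution at which one node influences another can depend on remote parts of the network. Corollary 1 shows that such global dependence is also present in every method that fits the data nearly optimally.

## 5. Conclusion

Allowing asymmetric outputs raises the cost of estimating the best fit from a constant to nearly quadratic. It raises the number of nodes needed to test for a perfect fit from a constant to $\Theta(n^{1/3})$. These bounds concern queries and do not settle the running time of exact DSL. It remains open whether one fixed $\varepsilon$ forces $n^{2-o(1)}$ queries, and whether adaptive testers can use $o(n^{2/3})$ queries.

## A. Supplementary Material

### A.1. Proof of Proposition 1

We use the following result (Andersson & Engebretsen, 2002). Given constraints on pairs of $n$ variables over a fixed finite alphabet, the maximum number of simultaneously satisfiable constraints can be estimated within $\varepsilon n^2$, with any fixed confidence, by reading a number of constraints independent of $n$.

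Let $u$ be an optimal ultrametric and draw $k$ independent uniform pivots. Let $\pi(x)\in[k]$ index a $u$-nearest pivot of $x$, let $h_x$ be the distance to it, and let $U$ be the matrix of distances between pivots. For $x\ne y$ put
$$v(x,y)=\max\big(h_x,\,h_y,\,U(\pi(x),\pi(y))\big).\tag{1}$$
The strong triangle inequality gives $v(x,y)=u(x,y)$ whenever $u(x,y)\ge\max(h_x,h_y)$. A uniform $y$ satisfies $u(x,y)<h_x$ with probability at most $1/(k+1)$. We may therefore fix pivots for which $v\neq u$ on at most $2n^2/k$ entries.

The algorithm draws $t$ uniform nodes $y_i$ and $t$ uniform entries. Let $\Lambda_x$ list $0$ and the values $A(x,y_i)$, $A(y_i,x)$. Let $\Lambda$ list $0$ and the values of the sampled entries.

For the analysis, round each $h_x$ down to $\Lambda_x$ and round $U$ down to $\Lambda$. An agreement $v(x,y)=A(x,y)$ is lost only if a term of (1) equal to $A(x,y)$ is lowered. A value of frequency $f$ is missed with probability at most $(1-f)^t$, and $f(1-f)^t\le1/t$. Hence the expected loss is at most $2n/t$ for each $h_x$, and at most $n^2/t$ for each of the at most $k^2$ values of $U$. Choose $k$ and then $t$ large in terms of $\varepsilon$. With probability $9/10$, the rounded function has at most $\varepsilon n^2/2$ fewer agreements than $u$.

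Conversely, let $U$ be any symmetric matrix over $\Lambda$ that has zero diagonal and satisfies the strong triangle inequality; the rounded matrix is of this kind. For any labels $(\pi(x),h_x)\in[k]\times\Lambda_x$, formula (1) defines an ultrametric once zero values are replaced by a small positive number.

There are boundedly many such $U$. For each, maximizing agreement is a constraint problem with alphabet size $k(2t+1)$, and each constraint can be read with $O(t)$ queries. We estimate all these optima and subtract the largest from $n(n-1)$. ∎

### A.2. Proof of Theorem 1

We use four auxiliary results. Fix an integer $d\ge1$ with $4/(d+2)<\eta$. The integer $m$ tends to infinity, and implicit constants depend only on $d$.

Suppose that nodes have integer depths. The *gap* of an entry $(x,y)$ is the depth of $y$ minus the depth of $x$. A network with entries in $[\frac12,R+1]$ is *layered* if all entries of gap at most 0 equal $R+1$ and all entries of gap at least 3 equal $\frac12$. When defining a layered network, we give unspecified entries of gap 1 the value $R+1$, and unspecified entries of gap 2 the value $\frac12$.

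**Lemma 1.** *In a layered network, every violation has short sides of gap 1. The defect is the least size of a set of entries that contains a side of every violation.*

*Proof.* Short sides have value below $R+1$, so their gaps are at least 1. The long side has value above $\frac12$, so its gap is at most 2. This proves the first claim.

Any repair changes a side of every violation. Conversely, given such a set of entries, raise its members of gap 1 to $R+1$ and lower its members of gap 2 to $\frac12$. The network remains layered, every violation disappears, and none is created. ∎

A *step* is a bijection of $\mathbb Z^d\times\mathbb Z^d$ of the form
$$F(p,q)=(q,\;Dq+t-p),$$
where $t\in\mathbb Z^d$ and $D$ is diagonal with entries in $\{1,2\}$. It is *plain* if $D=I$ and $t=0$. Put $V_F(q)=\langle q,Dq\rangle+2\langle t,q\rangle$.

Nodes will be grouped into *classes*, each equipped with a step. Within its class, a node is a pair $(p,h)$ consisting of a *position* $p\in\mathbb Z^d$ and a *height* $h\in\mathbb Z$. For $x=(p,h)$, and for $y=(q,g)$ in a class with step $F$, define the integer
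$$w(x,y)=g-h-2\langle p,q\rangle+V_F(q).\tag{2}$$
The position terms form the usual generating function of a twist map (Meiss, 1992). The heights convert the minimization of a sum into that of a maximum.

**Lemma 2.** *Let $x,y,z$ have positions $p,q,p'$, and let $F$ be the step of the class of $y$. Suppose that $F(p,q)=(q,p')$ and $w(x,y)=w(y,z)=\delta$. Then every other node $y'$ of that class satisfies $\max(w(x,y'),w(y',z))\ge\delta+1$.*

*Proof.* Write $y=(q,g)$ and $y'=(q',g')$. Since $p+p'=Dq+t$, equation (2) gives
$$w(x,y')+w(y',z)=2\delta+\langle q'-q,\,D(q'-q)\rangle .$$
If $q'\ne q$, this sum of two integers exceeds $2\delta$. If $q'=q$, the two terms are $\delta\pm(g'-g)$ with $g'\neq g$. ∎

Call a map of $\mathbb Z^d\times\mathbb Z^d$ *special* if it acts separately on each of the $d$ pairs of corresponding coordinates, by an integer affine map with linear part in $SL_2(\mathbb Z)$.

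**Lemma 3.** *Let $\Phi$ be special. For every $L$ that is large enough in terms of the linear part of $\Phi$, there are steps with $\Phi=F_L\circ\dots\circ F_1$, where $F_1$ is plain and all translation vectors have sup norm at most $2\|\Phi(0)\|_\infty$.*

*Proof.* It suffices to treat $d=1$. The possible linear parts of a step are
$$P=\begin{pmatrix}0&1\\-1&1\end{pmatrix},\qquad Q=\begin{pmatrix}0&1\\-1&2\end{pmatrix}.$$
We have $P^3=(PQ)^2=-I$. Thus $P^6$ and $P^4QPQ$ are words of lengths 6 and 7 equal to $I$. In particular, $P^{-1}$ and $Q^{-1}$ are words in $P,Q$. So are
$$QP^{-1}=\begin{pmatrix}1&0\\1&1\end{pmatrix},\qquad P^{-1}Q=\begin{pmatrix}1&-1\\0&1\end{pmatrix}$$
and their inverses, which generate $SL_2(\mathbb Z)$. By padding with the two identity words, every element of $SL_2(\mathbb Z)$ is a word of every sufficiently large length.

Write the linear part of $\Phi$ as $P^2WP$, with $W$ a word of length $L-3$. If $\Phi(0)=(\alpha,\beta)$, give step $L-1$ the translation $\alpha$, step $L$ the translation $\beta-\alpha$, and all other steps the translation 0. ∎

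Next we describe a system of parity equations. Let $\Omega=\{0,\dots,m-1\}^{2d}$ and $M=m^{2d}$. Suppose we are given:

- special maps $\varphi_1,\dots,\varphi_\Delta$, whose reductions modulo $m$ are permutations $\bar\varphi_j$ of $\Omega$;
- vectors $a_1,\dots,a_\Delta\in\mathbb F_2^r$;
- a positive integer $H$ and integer shifts $\sigma_j(\omega)$ with $|\sigma_j(\omega)|\le H/2$.

A *site* is an element $v$ of $\{\text{left},\text{right}\}\times\Omega\times[H]$. It carries an unknown $\xi_v\in\mathbb F_2^r$. For each $e=(\omega,h,j)$ such that both $h$ and $h+\sigma_j(\omega)$ lie in $[H]$, there is an equation
$$\langle a_j,\ \xi_{(\text{left},\,\omega,\,h)}+\xi_{(\text{right},\,\bar\varphi_j(\omega),\,h+\sigma_j(\omega))}\rangle=b_e.\tag{3}$$
Each site occurs in at most one equation for each $j$. Let $\rho(b)$ be the least number of sites whose deletion, together with their equations, leaves a solvable system.

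**Lemma 4.** *One can choose $\Delta$, $r$, $\varphi_j$ and $a_j$, depending only on $d$, so that the following holds for all $m$, $H$ and shifts.*

*(i) Any set of fewer than $M/200$ left-hand sides in (3) is linearly independent.*

*(ii) A uniformly random $b$ satisfies $\rho(b)\ge MH/20$ with probability $1-o(1)$.*

*Proof.* The Margulis–Gabber–Galil graph on $\mathbb Z_m^2$ joins $(p,q)$ to $(p\pm2q,q)$, $(p\pm(2q+1),q)$, $(p,q\pm2p)$ and $(p,q\pm(2p+1))$. Its nontrivial eigenvalues have absolute value at most $5\sqrt2<8$ (Hoory et al., 2006, Theorem 8.2).

Take its $d$-fold tensor product, and then the $k$-th power, where $(5\sqrt2/8)^k\le1/200$. The resulting graph is given by $\Delta=8^{dk}$ special maps $\varphi_j$ that do not depend on $m$. For $S,T\subseteq\Omega$, the expander mixing lemma gives
$$\#\{(\omega,j):\omega\in S,\ \bar\varphi_j(\omega)\in T\}\le\Delta\Big(\frac{|S||T|}{M}+\frac{\sqrt{|S||T|}}{200}\Big).\tag{4}$$
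Set $r=\Delta/8$. At most $2^{0.09\Delta}<2^r$ subsets of $[\Delta]$ have size at most $\Delta/100$. By a random choice, there are vectors $a_j$ such that no nonempty subfamily of at most that size sums to zero.

For (i), suppose that a nonempty set of left-hand sides sums to zero. Every site involved then occurs with more than $\Delta/100$ indices $j$. Let $S$ and $T$ be the projections to $\Omega$ of the left and right sites involved. The left side of (4) is at least $\Delta\max(|S|,|T|)/100\ge\Delta\sqrt{|S||T|}/100$. Hence $\sqrt{|S||T|}\ge M/200$, and the set has at least $M/200$ members.

For (ii), there are $E\ge\Delta MH/2$ equations and $2MHr\le E/2$ unknown bits. So at most $2^{E/2}2^{0.47E}=o(2^E)$ vectors $b$ lie within Hamming distance $E/10$ of a solvable one. Deleting a site removes at most $\Delta$ equations. Every other $b$ therefore has $\rho(b)\ge E/(10\Delta)\ge MH/20$. ∎

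We now construct a layered network $N_b$ whose defect determines $\rho(b)$.

**Parameters.** For $\omega\in\Omega$ we have $\bar\varphi_j(\omega)=\varphi_j(\omega)-m\kappa$ for a unique $\kappa$, which lies in a finite set $\mathcal K\subset\mathbb Z^{2d}$ independent of $m$. By Lemma 3, fix factorizations of all the maps $\Phi_{j,\kappa}=\varphi_j-m\kappa$ with a common constant length $L$ divisible by 6. Their translation vectors are $O(m)$. Factor the identity into $L$ plain steps.

For one of these maps $\Phi$ and for $\omega=(p_0,p_1)$, define $p_{k+1}$ by $F_k(p_{k-1},p_k)=(p_k,p_{k+1})$, and put
$$\sigma_\Phi(\omega)=\sum_{k=1}^{L}\big(2\langle p_{k-1},p_k\rangle-V_{F_k}(p_k)\big).\tag{5}$$
For a plain step, $p_k=p_{k-1}+p_{k+1}$, so the summand equals $\langle p_{k-1},p_k\rangle-\langle p_k,p_{k+1}\rangle$. Hence six consecutive plain steps compose to the identity and contribute zero to the sum. In particular, $\sigma_{\rm id}=0$.

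In (3), use the shifts $\sigma_j(\omega)=\sigma_{\Phi_{j,\kappa}}(\omega)$, with the $\kappa$ determined by $j$ and $\omega$. These shifts are $O(m^2)$, so we may take $H=\Theta(m^2)$. Set $R=m^2$. A *state* is a triple $(\omega,h,\delta)\in\Omega\times[H]\times[R]$.

**Classes.** Number the pairs in $\{\text{left},\text{right}\}\times\mathbb F_2^r$ by $i=1,2,\dots$, with the left pairs first. For each $i$, create classes $X_i$ and $Z_i$ with plain steps, at depths $iL$ and $iL+2$. Then create the following *wires*:

- one wire with map $\Phi={\rm id}$ for each $i<i'$ on the same side;
- one wire with map $\Phi=\Phi_{j,\kappa}$ for each left $i$, right $i'$, $j\in[\Delta]$ and $\kappa\in\mathcal K$.

For a wire from $i$ to $i'$, put $\ell=(i'-i)L$. The wire has its own classes $C_1,\dots,C_{\ell+1}$, with $C_k$ at depth $iL+k$. The first $L$ of them carry the steps of $\Phi$, and the others carry plain steps. In particular, $C_1$ and $C_{\ell+1}$ are plain. Write $C_0=X_i$ and $C_{\ell+2}=Z_{i'}$.

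All nodes named below have positions $O(m)$ and heights $O(m^2)$. Each class is a box of $\Theta(m^{d+2})$ nodes large enough to contain them. The number of classes is constant. Given a large $n$, we choose the largest $m$ for which the construction has at most $n$ nodes, and add the missing nodes at depth 0. Thus $n=\Theta(m^{d+2})$.

**Anchors.** Given $i$ and a state $s=((p,q),h,\delta)$, let $x=(p,\,h+iL\delta)\in X_i$. In a plain class, there is a unique $y$ with position $q$ and $w(x,y)=\delta$. There is then a unique $z\in Z_i$ with position $q-p$ and $w(y,z)=\delta$. The entry $c(i,s)=(x,z)$ is an *anchor*, and it receives the value $\delta+\frac12$.

An anchor determines its state. The positions give $(p,q)$, the difference of heights then gives $\delta$, and the height of $x$ gives $h$.

**Threads.** Consider a wire from $i$ to $i'$ and a state $s=(\omega,h,\delta)$ such that
$$s'=\big(\Phi(\omega),\ h+\sigma_\Phi(\omega),\ \delta\big)$$
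is also a state. The corresponding *thread* is the chain $[x_0,\dots,x_{\ell+2}]$, with $x_k\in C_k$, determined by three conditions:

- $x_0$ is the first node of the anchor $c(i,s)=(x_0,z)$;
- the positions start with $(p_0,p_1)=\omega$ and follow the steps of the classes;
- $w(x_k,x_{k+1})=\delta$ for every $k$.

By (2), (5) and the observation on plain steps, $(p_\ell,p_{\ell+1})=\Phi(\omega)$ and $x_\ell$ has height $h+\sigma_\Phi(\omega)+i'L\delta$. Therefore $c(i',s')=(x',x_{\ell+2})$, where $x'\in X_{i'}$ has the same coordinates as $x_\ell$. Moreover, $w(x_1,z)=w(x',x_{\ell+1})=\delta$.

Threads between indices on the same side are declared *active*. A thread from $i=(\text{left},\xi)$ to $i'=(\text{right},\xi')$ on the wire indexed by $(j,\kappa)$ is *active* if $\langle a_j,\xi+\xi'\rangle\ne b_{(\omega,h,j)}$. For every thread, assign:

- the value $\delta$ to the entries $e_k=(x_k,x_{k+1})$, for $0\le k\le\ell+1$, and to $(x_1,z)$;
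- the value $\delta$ to $(x',x_{\ell+1})$, if the thread is active;
- the value $\delta+\frac12$ to $(x_{k-1},x_{k+1})$, for $1\le k\le\ell+1$.

Each of these entries determines its thread. Its classes identify the wire. Its positions give two consecutive $p_k$, hence $\omega$ because steps are invertible. Its heights then give $\delta$ and $h$. So no entry is assigned twice.

This completes the definition of $N_b$. Call the assigned entries of gap 1 *links*. Every link has value equal to $w$, and every entry of $N_b$ depends on at most one bit of $b$.

**Violations.** We claim that the violations of $N_b$ are exactly the following triples, taken over all threads:
$$(x_0,x_1,z),\qquad (x_{k-1},x_k,x_{k+1})\ \ (1\le k\le\ell+1),\qquad (x',x_{\ell+1},x_{\ell+2})\ \text{ if active}.\tag{6}$$
These are clearly violations. Conversely, by Lemma 1, the long side of a violation is an assigned entry with some value $\delta+\frac12$, and its short sides are links with $w\le\delta$.

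Suppose the long side is $(x_{k-1},x_{k+1})$. For $k\ge3$, links leaving $C_{k-1}$ enter only $C_k$. For $k\le2$, links entering $C_{k+1}$ come only from $C_k$. The middle node is therefore in $C_k$, and it equals $x_k$ by Lemma 2.

Suppose instead that the long side is an anchor $c(i,s)$. The middle node lies in the class $C_1$ of a wire leaving $i$, or in the class $C_{\ell+1}$ of a wire entering $i$. These classes are plain, so by Lemma 2 the middle node has the coordinates of the node $y$ in the definition of the anchor. Both links therefore belong to the thread of that wire whose state at $i$ is $s$. This proves the claim.

**The defect.** Each triple in (6) has a side that belongs to no other violation, namely $(x_1,z)$, $(x_{k-1},x_{k+1})$ and $(x',x_{\ell+1})$, respectively. In a set meeting all violations, such a side can be replaced by another side of its triple. By Lemma 1, $\operatorname{def}(N_b)$ is thus the vertex cover number of the graph formed by the paths
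$$c(i,s)-e_0-e_1-\dots-e_{\ell+1}-c(i',s'),$$
one for each thread, where the last edge is present only if the thread is active.

A path has an even number $\ell+2$ of inner vertices, and every cover uses at least $\ell/2+1$ of them. That many suffice if the thread is inactive or one of its anchors is in the cover. Otherwise one more is needed, and an anchor may be taken in its place. The threads themselves do not depend on $b$. Hence $\operatorname{def}(N_b)$ equals a number independent of $b$ plus the vertex cover number of the graph that joins the two anchors of each active thread.

This last graph consists of $R$ disjoint copies, one for each $\delta$, of a graph $G_b$ on the pairs (site, value of its unknown). Two pairs are adjacent in $G_b$ when they give different values to one site or together falsify an equation (3). Independent sets of $G_b$ are therefore the consistent partial assignments, and the largest has size $2MH-\rho(b)$. We conclude that
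$$\operatorname{def}(N_b)=c_0+R\,\rho(b),\tag{7}$$
where $c_0$ does not depend on $b$.

**Indistinguishability.** Draw $b$ in one of two ways. In the first, evaluate the left-hand sides of (3) at a uniformly random assignment, so that $\rho(b)=0$. In the second, draw $b$ uniformly. By (7) and Lemma 4(ii), with probability $1-o(1)$ the defect in the second case exceeds $c_0$ by at least
$$RMH/20=\Theta(m^{2d+4})=\Theta(n^2).$$
Choose the constant $\varepsilon$ so that this quantity exceeds $2\varepsilon n^2$. An estimator then distinguishes the two cases with advantage at least $1/3-o(1)$.

By Lemma 4(i), any fewer than $M/200$ bits of $b$ are uniform and independent in both cases. Fix the seed of an algorithm making fewer than $M/200$ queries. Each possible transcript is an event determined by fewer than $M/200$ bits, so it has the same probability in both cases. An estimator therefore needs at least
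$$M/200=\Omega\big(n^{2-4/(d+2)}\big)$$
queries, which exceeds $n^{2-\eta}$ for large $n$. ∎

### A.3. Proof of Theorem 2

**Part (i).** Let $m=\lfloor n/3\rfloor$ and $R=\lceil50\varepsilon n\rceil$, with $\varepsilon_0$ small enough that $R\le m/4$. Place copies of $[m]$ at depths 1, 2 and 3, and any remaining nodes at depth 0. Designate the triples $(x,x+\delta,x+2\delta)$, with one node in each copy, for $1\le x\le m/2$ and $\delta\in[R]$. They have no sides in common. Their number is $O(\varepsilon n^2)$ and at least $7\varepsilon n^2$.

Define a layered network by giving the two short sides and the long side of each designated triple the values $\delta+\beta_1/2$, $\delta+\beta_2/2$ and $\delta+\beta_3/2$, where $\beta\in\{0,1\}^3$ is chosen for that triple. Any other middle node between $x$ and $x+2\delta$ gives a short side of value at least $\delta+1$. So the violations are exactly the designated triples with $\beta=(0,0,1)$.

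Choose the vectors $\beta$ independently and uniformly, either all of even parity or all of odd parity. In the first case the defect is 0. In the second it is at least $\varepsilon n^2$ with probability $1-o(1)$. In both cases any two bits of a triple are uniform and independent. Finally, relabel the nodes uniformly at random.

Each newly inspected node is now uniform among the remaining nodes, so we may give a tester that inspects $s$ nodes the whole subnetwork on $s$ random nodes. Its view has the same law in both cases unless these nodes contain a designated triple, which has probability $O(\varepsilon s^3/n)$. Similarly, $q$ non-adaptive queries span $O(q^{3/2})$ triangles, each designated with probability $O(\varepsilon/n)$. Both lower bounds follow.

**Part (ii).** We first note a simple repair bound.

**Lemma 5.** *The defect is at most the number of entries that are sides of violations.*

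*Proof.* Raise these entries above all values of $A$ and apply DSL, obtaining $u$. Let $[x_0,\dots,x_l]$ be a chain of distinct nodes that uses no raised entry. Then $A(x_i,x_l)\le\max(A(x_i,x_{i+1}),A(x_{i+1},x_l))$ for all $i<l$, so its cost is at least $A(x_0,x_l)$. Thus $u\ge A$ everywhere, while $u\le A$ on entries that were not raised. ∎

Let $K=\lfloor c(\varepsilon n^2)^{1/3}\rfloor$ for a small absolute constant $c>0$. Call a set of three nodes *bad* if some ordering of it is a violation. Choose a maximal family $\mathcal T$ of bad sets in which every node lies in at most $K^2$ members and every unordered pair in at most $K$ members. Nodes and pairs that attain these bounds are *saturated*.

Suppose first that $|\mathcal T|\ge K^3$. Sample each node independently with probability $p=70/K$. The number of sampled members of $\mathcal T$ has mean $\mu\ge70^3$ and variance at most $\mu(1+3Kp+3K^2p^2)$. By Chebyshev's inequality, it vanishes with probability at most $1/10$. By Markov's inequality, the sample has more than $700n/K$ nodes with probability at most $1/10$, and in that event we accept without queries. This procedure inspects $O((n/\varepsilon)^{1/3})$ nodes, finds a violation with probability at least $4/5$, and never rejects a quasi-ultrametric.

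It remains to show that $|\mathcal T|<K^3$ implies $\operatorname{def}(N)<\varepsilon n^2$. In this case there are at most $3K$ saturated nodes and at most $3K^2$ saturated pairs, and every node lies in at most $2K$ saturated pairs. Delete the saturated nodes. By maximality, every remaining bad set belongs to $\mathcal T$ or contains a saturated pair.

We choose a new value $\theta$ for each remaining entry $(v,t)$ with $\{v,t\}$ saturated. Call another node *clean* if it forms a saturated pair with neither $v$ nor $t$. For clean nodes $x$ and $y$, define the following bounds on $\theta$.

- Let $U_y=\max(A(v,y),A(y,t))$. The triple $(v,y,t)$ becomes a violation exactly when $\theta>U_y$.
- Let $L_x$ be the largest of $0$, of $A(x,t)$ if $A(x,t)>A(x,v)$, and of $A(v,x)$ if $A(v,x)>A(t,x)$. One of $(x,v,t)$ and $(v,t,x)$ becomes a violation exactly when $\theta<L_x$.

Suppose that $x\ne y$ and $L_x>U_y$. Then one of the chains $[x,v,y,t]$ and $[v,y,t,x]$ costs less than the dissimilarity between its ends. It follows that $\{x,y,v\}$ or $\{x,y,t\}$ is bad in the original network. Since $x$ and $y$ are clean, either this set is in $\mathcal T$ or $\{x,y\}$ is saturated. So there are at most $2(2K^2+3K^2)=10K^2$ such ordered pairs $(x,y)$.

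If there are fewer than $4K$ clean nodes, keep the old value. Otherwise let $\theta$ be the $4K$-th smallest of the values $U_y$. Fewer than $4K$ clean nodes have $U_y<\theta$. Each $x$ with $L_x>\theta$ starts at least $4K-1\ge3K$ of the pairs just counted, so there are at most $4K$ such $x$. In either case, at most $8K$ clean nodes form a violation with side $(v,t)$.

Make all these changes at once, and count the bad sets of the new network.

- Fewer than $K^3$ contain no saturated pair.
- At most $6K^2\cdot8K$ contain exactly one saturated pair.
- At most $3K^2\cdot4K$ contain two or more saturated pairs.

By Lemma 5, $O(K^3)$ further changes yield a quasi-ultrametric. Restore the deleted nodes with all their entries equal to one sufficiently large value, which creates no violation. Altogether,
$$\operatorname{def}(N)=O(K^3+Kn).$$
Since $\varepsilon\ge n^{-1/2}$, we have $Kn\le c\,\varepsilon n^2$, and also $K^3\le c^3\varepsilon n^2$. For small $c$ the defect is therefore less than $\varepsilon n^2$. ∎

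### A.4. Proof of Corollary 1

Let $2\varepsilon$ be the accuracy that Theorem 1 provides for $\eta/2$. Draw a seed for the method, evaluate its output at $O(\varepsilon^{-2})$ uniform entries, and compare these values with the input. With probability at least $5/6$, this estimates the number of disagreements within $\varepsilon n^2$. With probability at least $2/3$, it therefore estimates $\operatorname{def}(N)$ within $2\varepsilon n^2$. The procedure makes $O((q+1)/\varepsilon^2)$ queries, and by Theorem 1 this number is at least $n^{2-\eta/2}$. Hence $q\ge n^{2-\eta}$ for large $n$. ∎
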